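# The Minimax Regret of Kernel-Based Reinforcement Learning for Every Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of kernel-based reinforcement learning for an arbitrary bounded kernel. The setting is an episodic Markov decision process with i.i.d. initial states, whose transition densities have bounded norm in a reproducing kernel Hilbert space. Over $T$ episodes, the minimax regret is $\sqrt{T\,\Gamma(T)}$, up to logarithms and polynomial factors in the horizon and the norm bound. Here $\Gamma$ is a new explicit quantity: the largest information gain about differences between actions, where a design supported on $m$ states is given regularization parameter $m$. Neither bound assumes optimistic closure, eigenvalue decay or smoothness. The quantity $\Gamma$ is at most a constant times the usual maximum information gain, and is often polynomially smaller.

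## 1 Introduction

The theory of reinforcement learning (RL) has moved from tabular models to linear ones (Jin et al., 2020), and from there to kernels (Yang et al., 2020). For kernel bandits, the statistical picture is now essentially complete. The optimal regret is $\sqrt{T\gamma(T)}$ up to logarithms, where $\gamma$ is the maximum information gain (Valko et al., 2013; Ma and Scarlett, 2026). No such formula has been available for RL.

Vakili and Olkhovskaya (2024) prove sublinear regret for kernel-based average reward RL. They leave two questions: whether their optimistic closure assumption can be removed, and what the optimal rate is. Vakili (2024) poses both as an open problem for episodic Markov decision processes (MDPs). The bandit rate is the natural guess, but Hu and Simchi-Levi (2026) showed that it is wrong for Sobolev kernels, where the optimal rate is polynomially smaller. Thus the maximum information gain does not measure the difficulty of kernel-based RL.

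In this work, we identify the quantity that does. It differs from $\gamma$ in two ways. First, a function that misleads the learner at $m$ states must divide its squared norm among them. A design on $m$ states should therefore be evaluated with regularization parameter $m$. Second, only differences between actions cause regret. The resulting *decision information gain* $\Gamma(T)$ gives matching upper and lower bounds for every kernel.

### 1.1 Contributions

For episodic MDPs with i.i.d. initial states, horizon $H$, norm bound $B$ and $A$ actions, we prove

$$
\frac{c\sqrt{T\,\Gamma(T)}}{\log^2(2AT)}\;\le\;\text{minimax regret}\;\le\;\mathrm{poly}\big(H,B,\log(2AT)\big)\sqrt{T\,(1+\Gamma(T))}.
$$

These are Theorems 2 and 3. The lower bound holds for each individual kernel, and the constants do not depend on the kernel. Since $A$ enters the prefactors only through its logarithm, the action set may be a grid of size $\mathrm{poly}(T)$ in a continuous domain.

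Bounding $\Gamma$ then gives the following rates (Corollary 4).

- The bandit rate $\sqrt{T\gamma(T)}$ is always achievable.
- So is $A^{1/4}T^{3/4}$, even when $\gamma(T)$ is linear in $T$.
- For Matérn kernels, we obtain the exponents of Hu and Simchi-Levi (2026).
- If the information gain at each single state is $O(t^{\theta_A})$, the regret exponent is at most $\max\{3/4,(1+\theta_A)/2\}$, whatever the state space.

The main tool is Theorem 1. It gives a predictor that splits each query among ridge regressions with different regularization parameters.

### 1.2 Related Work

Yang et al. (2020) handle data-dependent value functions by a covering argument, which can make their bound superlinear for Matérn kernels. Chowdhury and Oliveira (2023) and Vakili and Olkhovskaya (2024) assume optimistic closure instead. Maran et al. (2024) obtain sublinear regret for all Matérn kernels through local polynomial approximation.

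The closest work is Hu and Simchi-Levi (2026). They determine the minimax exponent for Sobolev kernels, and allow adversarial initial states and unknown smooth rewards, which we do not. They observe that errors can be averaged over states and that the norm budget is shared among states. Their method uses local polynomials on a Euclidean domain, whereas ours uses only Hilbert space geometry. Our lower bound is the RL counterpart of the general bandit lower bound of Ma and Scarlett (2026). The rate $T^{3/4}$ is familiar from contextual bandits (Abe and Long, 1999; Foster and Rakhlin, 2020).

We borrow several techniques:

- global optimism (Zanette et al., 2020; Jin et al., 2021) and the coverability potential (Xie et al., 2023);
- regression on corrected returns (Murphy, 2003; Robins, 2004);
- optimal design (Kiefer and Wolfowitz, 1960) and its sequential contextual form (Zanette et al., 2021);
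- the comparison of estimated and true regret across phases (Agarwal et al., 2014);
- dyadic rebuilding (Bentley and Saxe, 1980).

**Table 1.** Regret bounds in kernel-based RL, omitting logarithms, $H$ and $B$. The exponents $e_A,e_B$ are given in Section 4.3.

| Work | Regret | Kernel | Setting | Matching lower bound |
|---|---|---|---|---|
| Chowdhury and Oliveira (2023) | $\gamma(T)\sqrt T$ | General, with closure | Episodic | No |
| Vakili and Olkhovskaya (2024) | $T^{\frac{3p+5}{4p+4}}$ | Eigendecay $p$, with closure | Average reward | No |
| Maran et al. (2024) | $T^{\frac{\nu+2d}{2\nu+2d}}$ | Matérn | Episodic | No |
| Hu and Simchi-Levi (2026) | $T^{\max\{e_A,e_B\}}$ | Sobolev | Episodic, adversarial starts | Yes |
| **This work** | $\sqrt{T\,\Gamma(T)}$ | **Any bounded kernel** | Episodic, i.i.d. starts | **Yes** |

## 2 Problem Formulation

### 2.1 Episodic MDP

The state space $\mathcal S$ is standard Borel, the action set $\mathcal A$ has $A<\infty$ elements, and $\mathcal Z=\mathcal S\times\mathcal A$. Each episode starts at an independent state $s_1\sim\mu_1$. At step $h\le H$, the learner chooses $a_h$, receives $r_h(s_h,a_h)\in[0,1]$, and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. The rewards are known, arbitrary measurable functions. The initial distribution $\mu_1$ and the transitions are unknown.

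We write $z=(s,a)$ and $[P_hv](z)=\mathbb E_{s'\sim P_h(\cdot|z)}v(s')$. Policies may be randomized and history dependent. Let $J(\pi)$ be the expected total reward of $\pi$, let $J^\star=\max_\pi J(\pi)$, and let $\mathrm{sub}(\pi)=J^\star-J(\pi)$. A learner that uses $\pi_t$ in episode $t$ has regret

$$
\mathcal R(T)=\mathbb E\sum_{t=1}^T\mathrm{sub}(\pi_t).
$$

### 2.2 Kernel-Based Modelling in RL

Let $k$ be a known measurable positive definite kernel on $\mathcal Z$ with $k(z,z)\le1$. Its reproducing kernel Hilbert space $\mathcal H_k$ is assumed separable. Put $\phi(z)=k(z,\cdot)$. We write $x^{\otimes2}$ for the operator $f\mapsto\langle f,x\rangle x$, and $\|x\|_X^2=\langle x,Xx\rangle$. All selections below are taken to be measurable.

Our only structural assumption is the transition model of Vakili and Olkhovskaya (2024) and Vakili (2024), with the reference measure made explicit.

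**Assumption 1.** There is a probability measure $\mu$ on $\mathcal S$ such that $P_h(ds'\mid z)=p_h(s'\mid z)\mu(ds')$, with $\|p_h(s'\mid\cdot)\|_{\mathcal H_k}\le B$ for all $h$ and $s'$.

The learner knows $B$ but need not know $\mu$. The assumption implies

$$
\|P_hv\|\le B\|v\|_\infty,\qquad \Pr\nolimits_\pi(s_h\in\cdot)\le B\mu\quad\text{for all }\pi\text{ and }h\ge2. \tag{1}
$$

In particular, the constant function satisfies $1\le\|\mathbf 1\|\le B$.

### 2.3 Information Gain

The usual maximum information gain is $\gamma(t)=\sup_{z_1,\dots,z_t}\frac12\log\det(I+\sum_i\phi(z_i)^{\otimes2})$. Let $\gamma_{\mathcal A}(t)$ be the same supremum over points that share a single state.

For a positive invertible operator $X$ and a positive finite-rank operator $W$, define

$$
\mathcal I(X,W)=\log\det\big(I+X^{-1/2}WX^{-1/2}\big).
$$

**Definition 1.** The *decision information gain* is

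$$
\Gamma(T)=\max_{1\le m\le T}\ \sup_{\xi,\,b}\ \mathcal I\Big(mI+T\,\mathbb E_\xi\,\phi(s,b(s))^{\otimes2},\ \ T\,\mathbb E_\xi\big(\phi(s,a)-\phi(s,b(s))\big)^{\otimes2}\Big).
$$

The supremum is over probability distributions $\xi$ on $\mathcal Z$ that involve at most $m$ distinct states, and over maps $b:\mathcal S\to\mathcal A$.

We call $b(s)$ the *base action* and $\phi(s,a)-\phi(s,b(s))$ a *contrast*. So $\Gamma$ measures what remains to be learned about contrasts after observing base actions, when the regularization parameter equals the number of states. It is nondecreasing in $T$ by Lemma 1 below.

## 3 KCE-RL Algorithm

We call the algorithm Kernel-based Contrast Estimation for RL (KCE-RL). We first describe how it samples and predicts at one step of the MDP.

### 3.1 Sampling and Prediction

Fix a base action map $b$, and write $x(s,a)=\phi(s,a)-\phi(s,b(s))$. A *context* $\omega$ specifies a state $s$ and a set $\mathcal A_\omega\ni b(s)$ of permitted actions. Contexts arrive i.i.d. from an unknown law $Q$. For a distribution $p$ on $\mathcal A_\omega$, put

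$$
U_\omega=\phi(s,b(s))^{\otimes2},\qquad W_\omega(p)=\sum_ap(a)\,x(s,a)^{\otimes2}.
$$

**Sampling.** The input is a power of two $n$. Let $\mathbb D=\{1,2,4,\dots,n\}$. For each pair $(m,\eta)$ with $m,1/\eta\in\mathbb D$, set $w=\eta n/m$ and run the following stages on fresh contexts. Here $X_t$ is $mI$ plus the sum of $\phi(z)^{\otimes2}$ over the samples of stages $0,\dots,t$ of this run.

- Stage $0$ takes $n$ samples with the base action.
- Stage $t\in\{1,\dots,m\}$ takes $n/m$ samples. In context $\omega$, it draws the action from a distribution $p$ maximizing $\mathcal I(X_{t-1}+wU_\omega,\,wW_\omega(p))$. Write $W_{t,\omega}=W_\omega(p)$ for this maximizer.

The total number of samples is $2n|\mathbb D|^2$. No outcomes are used in choosing them.

**Prediction.** Let $(z_i)$ be all sampled pairs, and put $\Sigma=\sum_i\phi(z_i)^{\otimes2}$ and $\Lambda_m=mI+\Sigma$. For fixed $\eta$ and $\omega$, use the run $(m,\eta)$ to define

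$$
Y_m=\frac wm\sum_{t=1}^m(U_\omega+W_{t,\omega}),\qquad Y_{2n}=0,\qquad
\sigma_\eta^2(\omega)=\sum_{m\in\mathbb D\cup\{2n\}}\max_{a\in\mathcal A_\omega}\|x(s,a)\|^2_{(\Lambda_m+Y_m)^{-1}}.
$$

The operator $Y_m$ represents imaginary observations at the query state itself.

For a confidence parameter $\delta$, let $L=C\log^6(2n/\delta)$ with a large absolute constant $C$, and let $\gamma_n=6L|\mathbb D|\Gamma(n)+2$. Given $\omega$, use the largest $\eta$ for which $\sigma_\eta^2(\omega)\le2\gamma_n/(\eta n)$. For $x=x(s,a)$, put $o_m=Y_m(\Lambda_m+Y_m)^{-1}x$ and

$$
\alpha_i(\omega,a)=\Big\langle\phi(z_i),\ \Lambda_1^{-1}(x-o_1)+\sum_{m\in\mathbb D}\Lambda_m^{-1}(o_m-o_{2m})\Big\rangle. \tag{2}
$$

If no $\eta$ qualifies, set $\alpha=0$. Given responses $y_i$ with means $f(z_i)$, we predict $f(s,a)-f(s,b(s))$ by $\sum_i\alpha_i(\omega,a)y_i$.

### 3.2 Hypotheses and Data Sets

The algorithm runs in phases. Each phase has a deterministic reference policy $\bar\pi$ and estimated gaps $\bar g_h\ge0$ with $\bar g_h(s,\bar\pi_h(s))=0$. Put $x_h(s,a)=\phi(s,a)-\phi(s,\bar\pi_h(s))$.

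A *hypothesis* is a pair $(c,f)$ with $f\in\mathcal H_k^H$. The reward $c$ is either $r$ or the exploration reward $\bar c=-\bar g/4$. A hypothesis defines

$$
q_h=c_h+\langle f_h,x_h\rangle,\qquad \ell_h(s)=\max_aq_h(s,a),\qquad g_h=\ell_h-q_h,
$$

and a greedy policy, which maximizes $q_h$. Let $R=12B^3H^3$.

Given policies $(\pi^i)_{i\in I}$ and a step $h$, we draw a context as follows. Choose $i\in I$ uniformly and follow $\pi^i$ to step $h$. Let $j\ge0$ be the smallest integer with $\bar g_h(s_h,\pi_h^i(s_h))\le2^j/T$. The context is $\omega=(s_h,j)$, with

$$
\mathcal A_\omega=\{a:\bar g_h(s_h,a)\le2^j/T\}.
$$

After the action at step $h$, the episode is completed with $\bar\pi$.

The *data set* $D=D(I,h)$ consists of a run of Section 3.1 with $n=|I|$ and $b=\bar\pi_h$, followed by $n$ *test contexts* in which the base action is played. For a hypothesis $(c,f)$, the response of an episode is $y=\sum_{h'>h}\ell_{h'}(s_{h'})$. Let $\hat y(\omega,a)$ be the resulting prediction, clipped to $[-6HR,6HR]$. We score the hypothesis by

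$$
S_D(c,f)^2=\sum_{\text{test contexts }\omega}\ \max_{a\in\mathcal A_\omega}\big(\langle f_h,x_h(s,a)\rangle-\hat y(\omega,a)\big)^2.
$$

### 3.3 The Algorithm

A dyadic interval has the form $\{(i-1)2^j+1,\dots,i2^j\}$. The binary expansion of $t-1$ partitions $\{1,\dots,t-1\}$ into at most $\log_2(2t)$ such intervals. Let $\mathcal D_t$ contain the data sets $D(I,h)$ of the current phase for these intervals and all $h$. We use $\delta=1/(32HT^2)$ and the threshold $\beta$ of Lemma 5.

> **Algorithm 1 (KCE-RL).** Start with $\bar g=0$ and any $\bar\pi$. For $N=1,2,4,\dots$, until $T$ episodes have been played:
>
> 1. Run $\bar\pi$ for $N$ episodes. Let $\hat J(f)$ be the average over them of $\sum_h\ell_h(s_h)$ for the hypothesis $(\bar c,f)$.
> 2. For $t=1,\dots,N$:
>    - Choose $f^t$ maximizing $\hat J$ to within $N^{-1/2}$, subject to $\max_h\|f_h\|\le R$ and $S_D(\bar c,f)\le3\sqrt\beta$ for all $D\in\mathcal D_t$. Let $\pi^t$ be greedy for $(\bar c,f^t)$.
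>    - For each dyadic interval $I$ ending at $t$ and each $h$, collect $D(I,h)$ from fresh episodes.
> 3. Let $t^\star$ minimize $\hat J(f^t)$. Choose $f$ with $\max_h\|f_h\|\le BH$ and $S_D(r,f)\le\sqrt\beta$ for all $D\in\mathcal D_{t^\star}$. Replace $\bar g$ and $\bar\pi$ by the gaps and the greedy policy of $(r,f)$.
>
> If a feasible set is empty, use $f=0$.

**Computational Complexity.** Steps 2 and 3 are nonconvex problems. The algorithm establishes the statistical rate, and we do not claim that it runs in polynomial time.

## 4 Regret Bounds

### 4.1 Prediction Bounds

The first result concerns the procedure of Section 3.1 alone.

**Theorem 1 (Prediction bound).** For every kernel and every context law $Q$, with probability at least $1-\delta$, the weights (2) satisfy

$$
\mathbb E_{\omega\sim Q}\max_{a\in\mathcal A_\omega}\|\alpha(\omega,a)\|_2^2\le\varepsilon^2
$$

and, simultaneously for all $f\in\mathcal H_k$,

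$$
\mathbb E_{\omega\sim Q}\max_{a\in\mathcal A_\omega}\Big(\langle f,x(s,a)\rangle-\sum_i\alpha_i(\omega,a)f(z_i)\Big)^2\le\varepsilon^2\|f\|^2,
$$

where $\varepsilon^2=\mathrm{polylog}(2n/\delta)\,(1+\Gamma(n))/n$.

Both the variance and the bias are controlled uniformly over actions and on average over states. The information gain of the actual sample can be far larger than $\Gamma(n)$, so the usual elliptical potential argument does not suffice. We instead use Jensen's inequality to compare the sample with $m$ independent states that are each observed many times. The proof is in Section 6.

### 4.2 Matching Upper and Lower Bounds

**Theorem 2 (Upper bound).** Under Assumption 1, KCE-RL satisfies

$$
\mathcal R(T)\le\mathrm{poly}\big(H,B,\log(2AT)\big)\sqrt{T\,(1+\Gamma(T))},
$$

where the polynomial is universal.

In each phase, step 2 searches for policies whose prediction error could exceed a quarter of their estimated regret. Sampling is restricted to actions whose estimated gap is at most about twice that of the action proposed by the search. The proof is in Section 7.

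**Theorem 3 (Lower bound).** Let $k$ be any kernel as in Section 2.2 with $\mathbf 1\in\mathcal H_k$. Let $H\ge2$ and $B\ge\|\mathbf 1\|+\frac12$, and let $\mu$ have a set of measure $\frac12$. If $\Gamma(T)\ge1/T$, there are $r$ and $\mu_1$ such that every algorithm, on some MDP satisfying Assumption 1, has

$$
\mathcal R(T)\ge\frac{c\sqrt{T\,\Gamma(T)}}{\log^2(2AT)},
$$

where $c>0$ is an absolute constant.

The conditions $\mathbf 1\in\mathcal H_k$ and $B\ge\|\mathbf 1\|$ are needed for the model class to be nonempty. The proof is in Section 8.

For a fixed kernel there are two cases. If $\phi(s,a)$ never depends on $a$, then $\Gamma\equiv0$, and acting greedily on $r$ has zero regret. Otherwise $\Gamma(T)\ge\Gamma(1)>0$, and the minimax regret is $\tilde\Theta(\sqrt{T\,\Gamma(T)})$.

### 4.3 Special Cases

**Corollary 4.** Fix $H$ and $B$, and let $\tilde O$ hide powers of $\log(2AT)$.

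1. For every kernel, $\Gamma(T)=O(\gamma(T))$.
2. For every kernel, $\Gamma(T)=\tilde O(\sqrt{AT})$, so $\mathcal R(T)=\tilde O(A^{1/4}T^{3/4})$. For $T\ge A\ge2$, this is the minimax rate for some kernel.
3. Suppose $\gamma(t)=\tilde O(t^\theta)$ and $\gamma_{\mathcal A}(t)=\tilde O(t^{\theta_A})$, with $0\le\theta_A\le\theta\le1$ and $\theta_A<1$. Then

$$
\Gamma(T)=\tilde O\Big(T^{\max\left\{\theta_A,\ \frac{\theta(1-\theta_A)}{1+\theta-2\theta_A}\right\}}\Big).
$$

**Remark.** Consider a Matérn kernel of smoothness $\nu$, with state dimension $d_S$, action dimension $d_A$, and $d=d_S+d_A$. The standard bounds give $\theta=d/(2\nu+d)$ and $\theta_A=d_A/(2\nu+d_A)$ (Vakili et al., 2021). The regret exponent is then the larger of

$$
e_A=\frac{\nu+d_A}{2\nu+d_A},\qquad e_B=\frac{\nu+d_A+3d_S/2}{2\nu+d_A+2d_S}.
$$

For fixed $A$ and $\theta=1/p$, the exponent is $\frac{p+2}{2p+2}$. The choice $\theta=1$ is valid for every kernel and gives $\max\{\frac34,\frac{1+\theta_A}2\}$.

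## 5 Discussion and Limitations

For episodic MDPs with i.i.d. initial states, Theorems 2 and 3 answer the question of Vakili (2024) on the optimal growth of regret in $T$, for every bounded kernel. They also explain why the bandit rate is usually too pessimistic. It assigns regularization parameter one to designs spread over many states.

There are three main limitations.

First, the upper bound uses independence between episodes. It does not cover adversarial initial states, which the formulation of Vakili (2024) permits. Nor does it cover the single-trajectory average reward setting of Vakili and Olkhovskaya (2024).

Second, the algorithm is not computationally efficient, and its dependence on $H$ and $B$ is not optimized.

Third, the minimax value is a worst case over initial distributions and known rewards. A particular pair may admit a faster rate.

## 6 Proof of Theorem 1

We begin with three standard tools.

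**Lemma 1.** The function $\mathcal I$ has the following properties.

(a) It is convex and nonincreasing in $X$. Its derivative in $W$ is $(X+W)^{-1}$.

(b) $\mathcal I(X/c,W)\le c\,\mathcal I(X,W)$ for $c\ge1$. For $U\succeq0$, $\mathcal I(mI+tU,tW)$ is nondecreasing in $t$.

(c) $\mathcal I(X,W+W')=\mathcal I(X,W)+\mathcal I(X+W,W')$.

(d) If $d=\mathrm{tr}((X+W)^{-1}W)$, then $d\le\mathcal I(X,W)\le\big(1+\log(1+\|X^{-1}\|\|W\|)\big)d$.

*Proof.* We have $\mathcal I(X,W)=\int_0^1\mathrm{tr}((X+tW)^{-1}W)\,dt$, and inversion is operator convex and decreasing. This gives (a), and (c) is multiplicativity of the determinant.

For (b), use $\log(1+cy)\le c\log(1+y)$ and $\mathcal I(mI+tU,tW)=\mathcal I((m/t)I+U,W)$. For (d), apply $\frac y{1+y}\le\log(1+y)\le(1+\log(1+y))\frac y{1+y}$ to the eigenvalues of $X^{-1/2}WX^{-1/2}$. ∎

**Lemma 2.** Let $\ell_i(f)=\max_{a\le A}(c_{i,a}+\langle f,x_{i,a}\rangle)$ for $i\le n$, where $\|x_{i,a}\|\le2$. For independent uniform signs $\epsilon_i$ and any $\alpha\in\mathbb R^n$,

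$$
\mathbb E\sup_{\|f\|\le R}\Big|\sum_i\epsilon_i\alpha_i(\ell_i(f)-\ell_i(0))\Big|\le CR\|\alpha\|_2\log^{3/2}(2nA).
$$

*Proof.* We use the perceptron cover of Zhang (2002). Fix $u>0$ and start from $f'=0$. While some $|\langle f-f',x_{i,a}\rangle|$ exceeds $u$, add $\pm\frac u4x_{i,a}$ to $f'$, with the sign of that inner product. Each update lowers $\|f-f'\|^2$ by at least $u^2/4$. Hence the vectors $(\ell_i(f))_i$ have a $u$-net in the supremum norm of size at most $(2nA+1)^{4R^2/u^2}$.

Chain these nets over $u=2R\,2^{-j}$, starting from $\{(\ell_i(0))_i\}$ and ending when $u\le R/\sqrt n$. By the maximal inequality for finitely many sub-Gaussian variables, each of the $O(\log 2n)$ links contributes $O(R\|\alpha\|_2\sqrt{\log(2nA)})$. The remainder is at most $u\|\alpha\|_1\le R\|\alpha\|_2$. ∎

**Lemma 3.** Let $\omega_1,\dots,\omega_n$ be i.i.d., and let each $\omega$ determine at most $A$ vectors $x$ of norm at most $2$. Write $|e|_\omega=\max_x|\langle e,x\rangle|$. With probability at least $1-\delta$, for all $e\in\mathcal H_k$,

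$$
n\,\mathbb E|e|_\omega^2\le2\sum_i|e|_{\omega_i}^2+C\log^6(2nA/\delta)\,\|e\|^2.
$$

*Proof.* We use Theorem 1 of Srebro et al. (2010) for the square loss. For a class of $[0,2]$-valued functions with worst-case Rademacher complexity $\mathfrak R_n$, it gives, with probability at least $1-\delta$ and for all $g$ in the class,

$$
\mathbb Eg^2\le\frac2n\sum_ig(\omega_i)^2+C\Big(\mathfrak R_n^2\log^3(2n)+\frac{\log(2/\delta)}n\Big).
$$

For the class $\{|e|_\omega:\|e\|\le1\}$, Lemma 2 gives $n\mathfrak R_n^2\le C\log^3(4nA)$. Homogeneity extends the inequality to all $e$. ∎

In the rest of this section, $\lesssim$ hides powers of $\log(2n/\delta)$.

**Step 1: sample and population covariances.** Given the past, the samples of a stage are i.i.d. Apply Lemma 3 with the single vector $\phi(z)$, and take a union bound over stages. With probability at least $1-\delta$, the expected sum of $\phi(z)^{\otimes2}$ in every stage is dominated by twice the realized sum plus $LI$. We work on this event and regard the samples as fixed.

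Fix $(m,\eta)$. Since $x(s,a)^{\otimes2}\preceq2U_\omega+2\phi(s,a)^{\otimes2}$, for $0\le t\le m$ we have

$$
\bar X_t:=mI+n\,\mathbb E_QU_\omega+\frac nm\sum_{i=1}^t\mathbb E_QW_{i,\omega}\ \preceq\ (m+3L+2Lm)I+6(X_t-mI)\ \preceq\ 6LX_t. \tag{3}
$$

Since $X_m\preceq\Lambda_m$, it follows that

$$
\mathbb E_QY_m\preceq\frac\eta m\bar X_m\preceq\frac{6L\eta}m\Lambda_m. \tag{4}
$$

**Step 2: comparison with $m$ states.** Let $\mathcal I_t(\omega)=\mathcal I(X_{t-1}+wU_\omega,wW_{t,\omega})$. First-order optimality of the sampling distribution and Lemma 1(d) give, for all $a\in\mathcal A_\omega$,

$$
w\,\|x(s,a)\|^2_{(X_{t-1}+wU_\omega+wW_{t,\omega})^{-1}}\le\mathcal I_t(\omega).
$$

Average over $t$, using $X_{t-1}\preceq\Lambda_m$ and convexity of inversion. This yields

$$
\max_{a\in\mathcal A_\omega}\|x(s,a)\|^2_{(\Lambda_m+Y_m)^{-1}}\le\frac1{\eta n}\sum_{t=1}^m\mathcal I_t(\omega). \tag{5}
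$$

Let $Q'$ be any probability measure with $Q'\le Q/\eta$. Draw independent contexts $\omega_1,\dots,\omega_m$ from $Q'$, and set

$$
Z_t=mI+w\sum_{i\ne t}U_{\omega_i}+w\sum_{i<t}W_{i,\omega_i}.
$$

The operator $Z_t$ is independent of $\omega_t$, and $\mathbb EZ_t\preceq\bar X_{t-1}\preceq6LX_{t-1}$ by (3). Lemma 1(a)–(c) and Jensen's inequality give

$$
\begin{aligned}
\sum_{t=1}^m\mathbb E_{Q'}\mathcal I_t
&\le6L\sum_{t=1}^m\mathbb E\,\mathcal I\big(Z_t+wU_{\omega_t},\,wW_{t,\omega_t}\big)\\
&=6L\,\mathbb E\,\mathcal I\Big(mI+w\sum_iU_{\omega_i},\ w\sum_iW_{i,\omega_i}\Big)\ \le\ 6L\,\Gamma(n).
\end{aligned}
$$

The last inequality holds because this design has at most $m$ states and total weight $wm=\eta n\le n$.

The term $m=2n$ in $\sigma_\eta^2$ is at most $2/n$. With (5), we conclude that $\mathbb E_{Q'}\sigma_\eta^2\le\gamma_n/(\eta n)$ for every such $Q'$.

Let $E_\eta=\{\sigma_\eta^2>2\gamma_n/(\eta n)\}$. There is a probability measure $Q'\le Q/\eta$ with $Q'(E_\eta)=\min\{1,Q(E_\eta)/\eta\}$. Markov's inequality for this $Q'$ shows that $Q(E_\eta)\le\eta/2$.

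A context that uses $\eta<1$ lies in $E_{2\eta}$. Therefore the contexts that use any given $\eta$ have mass at most $\eta$. Those for which no $\eta$ qualifies have mass at most $1/(2n)$.

**Step 3: variance and bias.** Consider a context that uses $\eta$, and write $\sigma=\sigma_\eta(\omega)$. For $x=x(s,a)$, put $\zeta_m=(\Lambda_m+Y_m)^{-1}x$. Then

$$
o_m=Y_m\zeta_m,\qquad x-o_m=\Lambda_m\zeta_m,\qquad \|\zeta_m\|^2_{\Lambda_m}+\|\zeta_m\|^2_{Y_m}\le\sigma^2.
$$

Since $o_{2n}=0$, we have $x=(x-o_1)+\sum_{m\in\mathbb D}(o_m-o_{2m})$. Each increment has two expressions:

$$
o_m-o_{2m}=\Lambda_{2m}\zeta_{2m}-\Lambda_m\zeta_m=Y_m\zeta_m-Y_{2m}\zeta_{2m}. \tag{6}
$$

The first expression controls the variance. As $\Lambda_{2m}\preceq2\Lambda_m$, it gives $\|o_m-o_{2m}\|_{\Lambda_m^{-1}}\le3\sigma$. Also $\|x-o_1\|_{\Lambda_1^{-1}}\le\sigma$ and $\Sigma\preceq\Lambda_m$. Hence (2) satisfies

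$$
\|\alpha(\omega,a)\|_2^2\le(1+3|\mathbb D|)^2\sigma^2\lesssim\frac{\gamma_n}{\eta n}.
$$

Multiplying by the mass bound $\eta$ and summing over $\eta$ proves the first claim.

The second expression controls the bias. Put $f_m=m\Lambda_m^{-1}f$. Since $I-\Sigma\Lambda_m^{-1}=m\Lambda_m^{-1}$, the bias equals

$$
\langle f,\zeta_1\rangle+\sum_{m\in\mathbb D}\langle f_m,o_m-o_{2m}\rangle.
$$

By (6), its absolute value is at most $\sigma\chi_\eta(\omega)$, where

$$
\chi_\eta(\omega)=\|f\|+\sum_{m\in\mathbb D}\big(\|f_m\|_{Y_m}+\|f_m\|_{Y_{2m}}\big)
$$

does not depend on the action.

We have $\|f_m\|_{\Lambda_m}^2\le m\|f\|^2$. So (4) bounds both $\mathbb E_Q\|f_m\|^2_{Y_m}$ and $\mathbb E_Q\|f_m\|^2_{Y_{2m}}$ by $6L\eta\|f\|^2$. The integral of $\chi_\eta^2$ over the contexts that use $\eta$ is therefore $\lesssim\eta\|f\|^2$.

Multiply by $\sigma^2\le2\gamma_n/(\eta n)$ and sum over $\eta$. The contexts with no qualifying $\eta$ add at most $2\|f\|^2/n$. This proves the second claim. ∎

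## 7 Proof of Theorem 2

In this section, $\lesssim$ hides universal polynomials in $H$, $B$ and $\log(2AT)$. Every phase that starts has $N\le T$. We analyze the last phase as if it were completed, which can only increase the regret.

The norm constraint in step 3 ensures $0\le\bar g\le3BH$ throughout. Write $\bar G(\pi)=\mathbb E_\pi\sum_h\bar g_h(z_h)$.

For a hypothesis $(c,f)$, define $v_{H+1}=0$ and

$$
v_h(s)=\mathbb E_{\bar\pi}\Big[\sum_{h'\ge h}\ell_{h'}(s_{h'})\,\Big|\,s_h=s\Big],\qquad e_h=f_h-P_hv_{h+1},\qquad J(c,f)=\mathbb E_{\mu_1}v_1.
$$

We call $e_h\in\mathcal H_k$ the *residual*. The response at step $h$ has conditional mean $[P_hv_{h+1}](z_h)$.

**Lemma 4.** For every hypothesis and every policy $\pi$,

$$
\mathbb E_\pi\sum_hc_h(z_h)=J(c,f)-\mathbb E_\pi\sum_h\big(g_h(z_h)+\langle e_h,x_h(z_h)\rangle\big).
$$

*Proof.* We have $v_h(s)=\ell_h(s)+[P_hv_{h+1}](s,\bar\pi_h(s))$. Hence

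$$
c_h+P_hv_{h+1}-v_h=c_h+\langle P_hv_{h+1},x_h\rangle-\ell_h=-g_h-\langle e_h,x_h\rangle.
$$

Take expectations under $\pi$ and sum over $h$. ∎

For a data set $D=D(I,h)$ with context law $Q$, put

$$
|e|_\omega=\max_{a\in\mathcal A_\omega}|\langle e,x_h(s,a)\rangle|,\qquad \|e\|_D^2=\sum_{\text{test contexts }\omega}|e|_\omega^2.
$$

**Lemma 5.** There is a deterministic $\beta$ with $1\le\beta\lesssim1+\Gamma(T)$ for which the following event $\mathcal E$ has probability at least $1-1/T$. In every phase, for every data set $D=D(I,h)$ and every hypothesis with $\max_h\|f_h\|\le R$:

(a) $\big|S_D(c,f)-\|e_h\|_D\big|\le\sqrt\beta$;

(b) $|I|\,\mathbb E_Q|e_h|_\omega^2\le2\|e_h\|_D^2+\beta$;

(c) $|\hat J(f)-J(\bar c,f)|\le\sqrt{\beta/N}$.

*Proof.* Condition on the history before $D$ is collected. Its contexts are then i.i.d., so Theorem 1 applies with $n=|I|$. All responses and all functions $v_h$ are bounded by $3HR$. Define

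$$
\mathrm{err}(\omega)=\max_{a\in\mathcal A_\omega}\ \sup_{(c,f)}\big|\hat y(\omega,a)-\langle P_hv_{h+1},x_h(s,a)\rangle\big|\le12HR.
$$

Clipping does not increase the error, so we bound the bias and the noise of the unclipped prediction.

*Bias.* Let $u=x_h(s,a)-\sum_i\alpha_i\phi(z_i)$. For every hypothesis,

$$
|\langle P_hv_{h+1},u\rangle|\le3HR\int|\langle p_h(s'\mid\cdot),u\rangle|\,\mu(ds').
$$

Apply Jensen's inequality, and then Theorem 1 to each $p_h(s'\mid\cdot)$. The contribution to $\mathbb E_Q\,\mathrm{err}^2$ is $\lesssim(1+\Gamma(T))/n$.

*Noise.* Condition also on the contexts and actions of the sampling stages. The sampling rule never looks beyond step $h$. So the continuations of these episodes remain independent, each with its Markov law under $\bar\pi$. For fixed $(\omega,a)$, let

$$
\Xi(\omega,a)=\sup_{(c,f)}\Big|\sum_i\alpha_i(y_i-\mathbb Ey_i)\Big|\Big/\|\alpha\|_2,
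$$

with $\Xi=0$ if $\alpha=0$.

Symmetrization and Lemma 2, applied to each step and each of the two rewards, give $\mathbb E\,\Xi\lesssim1$. By the bounded differences inequality, $\mathbb E\exp(\Xi^2/K^2)\le2$ for some $K\lesssim1$.

Let $\tilde Q$ be the probability measure proportional to $\max_a\|\alpha\|_2^2\,dQ$. (If that measure vanishes, there is no noise term.) Jensen's inequality gives

$$
\mathbb E\exp\Big(K^{-2}\int\max_a\Xi^2\,d\tilde Q\Big)\le2A.
$$

So the integral is at most $K^2\log(2A/\delta)$ with probability at least $1-\delta$. By Theorem 1, the noise also contributes $\lesssim(1+\Gamma(T))/n$.

*Conclusion.* The test contexts are independent of the function $\mathrm{err}$. Bernstein's inequality gives $\sum_{\text{test}}\mathrm{err}(\omega)^2\lesssim1+\Gamma(T)$ with probability at least $1-\delta$. Part (a) follows by the triangle inequality.

Part (b) is Lemma 3, since $\|e_h\|\lesssim1$ by (1). Part (c) is the noise bound with weights $1/N$, applied to whole episodes.

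There are at most $4HT$ data sets, with four failure events each, and at most $T$ phases. A union bound completes the proof. ∎

**Lemma 6.** There is a deterministic $C_0\lesssim\sqrt\beta$ such that, on $\mathcal E$, each phase satisfies the following with $\epsilon=C_0/\sqrt N$.

(a) $\sum_{t=1}^N\bar G(\pi^t)\le N\epsilon$.

(b) Step 3 is feasible. The residuals of the chosen hypothesis satisfy, for every policy $\pi$,

$$
\Big|\mathbb E_\pi\sum_h\langle e_h,x_h(z_h)\rangle\Big|\le\tfrac14\bar G(\pi)+\epsilon.
$$

*Proof.* Let $e^t$ be the residuals of $(\bar c,f^t)$, and let $E_t=\mathbb E_{\pi^t}\sum_h|\langle e_h^t,x_h(z_h)\rangle|$. Put $\epsilon_0=\sqrt{\beta/N}$. The hypothesis $(\bar c,0)$ has $\ell=0$ and zero residuals, so step 2 is always feasible.

*Errors of the search policies.* Fix $h$. Contexts are pairs $(s,j)$, with $O(\log(2BHT))$ possible values of $j$. Let $\lambda$ be the product of $\mu$ (or $\mu_1$ if $h=1$) with counting measure on these values. By (1), the context generated by $\pi^t$ has a density $\varrho_t\le B$ with respect to $\lambda$. Put $M_t=B+\sum_{i<t}\varrho_i$.

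Feasibility and Lemma 5(a) give $\|e_h^t\|_D\le4\sqrt\beta$ for the step-$h$ data sets in $\mathcal D_t$. Summing Lemma 5(b) over them, and using $\|e_h^t\|\lesssim1$, gives

$$
\int M_t\,|e_h^t|_\omega^2\,d\lambda\lesssim\beta.
$$

Since $\varrho_t\le B\le M_t$, we also have

$$
\sum_t\varrho_t^2/M_t\le2B\sum_t\log(M_{t+1}/M_t)\le2B\log(1+N).
$$

The action proposed by $\pi^t$ belongs to $\mathcal A_\omega$. So the contribution of step $h$ to $E_t$ is at most $\int\varrho_t|e_h^t|_\omega\,d\lambda$. By Cauchy–Schwarz and summation over $h$,

$$
\sum_{t=1}^NE_t\lesssim\sqrt{N\beta}. \tag{7}
$$

*Part (a).* Lemma 4, applied to $(\bar c,f^t)$ and its greedy policy, gives

$$
J(\bar c,f^t)+\tfrac14\bar G(\pi^t)\le E_t. \tag{8}
$$

Comparison with $f=0$ and Lemma 5(c) give $J(\bar c,f^t)\ge-2\epsilon_0$. Now (7) and (8) prove (a).

*Part (b).* Let $V^\star$ be the optimal value function. The choice $f_h=P_hV^\star_{h+1}$ has $v=V^\star$, zero residuals and norm at most $BH$. So step 3 is feasible.

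The chosen hypothesis has $|\ell_h|\le3BH$, and hence $\|e_h\|\le4B^2H^2$. By Lemma 5(a), it also has $\|e_h\|_D\le2\sqrt\beta$ for the step-$h$ data sets in $\mathcal D_{t^\star}$.

Fix a sign. Define a hypothesis $(\bar c,f')$ backwards in $h$ by $f'_h=P_hv'_{h+1}\pm e_h$. This is well defined because $v'_{h+1}$ depends only on later components of $f'$. Its residuals are $\pm e_h$, and

$$
v'_h(s)=\max_a\big\{\bar c_h(s,a)\pm\langle e_h,x_h(s,a)\rangle+[P_hv'_{h+1}](s,a)\big\}.
$$

Since $\bar c\le0$, and both $\bar c_h$ and $x_h$ vanish at the reference action, induction gives $0\le v'_h\le8B^2H^3$. Thus $\|f'_h\|\le R$. By Lemma 5(a), $f'$ was feasible in step 2 at time $t^\star$.

Using the choice of $t^\star$ and then (8),

$$
J(\bar c,f')\le\hat J(f^{t^\star})+2\epsilon_0\le\frac1N\sum_t\hat J(f^t)+2\epsilon_0\le\frac1N\sum_tE_t+3\epsilon_0\lesssim\sqrt{\beta/N}.
$$

Finally, Lemma 4 for $(\bar c,f')$ gives $\pm\mathbb E_\pi\sum_h\langle e_h,x_h\rangle\le\frac14\bar G(\pi)+J(\bar c,f')$ for every $\pi$. ∎

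**Accuracy of the estimated gaps.** We work on $\mathcal E$. We claim that in the phase with $N=2^i$,

$$
|\bar G(\pi)-\mathrm{sub}(\pi)|\le\tfrac12\mathrm{sub}(\pi)+\Delta_i\quad\text{for all }\pi,\qquad \Delta_i=(H+10C_0)2^{-i/2}. \tag{9}
$$

This holds for $i=0$, since $\bar G=0$ and $\mathrm{sub}\le H$.

Assume (9) for $i$. Let $f$ be chosen in step 3, let $\bar G'$ correspond to its gaps, and put $d=J(r,f)-J^\star$ and $\zeta=\Delta_i/4+\epsilon$. Lemma 4, Lemma 6(b) and (9) give

$$
|\bar G'(\pi)-\mathrm{sub}(\pi)-d|\le\tfrac38\mathrm{sub}(\pi)+\zeta.
$$

Taking $\pi$ optimal gives $d\ge-\zeta$. Taking $\pi$ greedy for $(r,f)$, so that $\bar G'(\pi)=0$, gives $d\le\zeta$. Since $2\zeta=\Delta_i/2+2C_02^{-i/2}\le\Delta_{i+1}$, (9) holds for $i+1$.

**Summing the regret.** By (9), $\mathrm{sub}(\pi)\le2\bar G(\pi)+2\Delta_i$. The episodes of step 1 have $\bar G=0$.

Any other episode follows some $\pi^t$ to a step $h$, plays an action in $\mathcal A_\omega$, and then follows $\bar\pi$. By the definition of $\mathcal A_\omega$, this policy has $\bar G\le2\bar G(\pi^t)+1/T$.

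A data set $D(I,h)$ uses $\lesssim|I|$ episodes, with $t$ uniform in $I$. Each $t$ lies in $\log_2(2N)$ dyadic intervals. So the phase has $\lesssim N$ episodes, and by Lemma 6(a) their total suboptimality is

$$
\lesssim\sum_t\bar G(\pi^t)+N/T+N\Delta_i\lesssim\sqrt{N\beta}.
$$

Summing over $N=1,2,4,\dots\le T$ gives $\lesssim\sqrt{T(1+\Gamma(T))}$. The complement of $\mathcal E$ adds at most $H$ to the expected regret. ∎

## 8 Proof of Theorem 3

Throughout, $c$ and $C$ denote positive absolute constants.

**Step 1: a homogeneous design.** Choose $m$, $\xi$ and $b$ in Definition 1 with value at least $\Gamma(T)/2$. Keep the state marginal of $\xi$, and choose the action distributions $p_s$ to maximize the value. Put

$$
w_s=T\xi(s)/m,\qquad X=I+\sum_sw_s\big(\phi(s,b(s))^{\otimes2}+W_s\big),\qquad \kappa_s=w_s\,\mathrm{tr}(X^{-1}W_s),
$$

where $W_s=\mathbb E_{a\sim p_s}x(s,a)^{\otimes2}$.

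First-order optimality gives $w_s\|x(s,a)\|^2_{X^{-1}}\le\kappa_s$ for all $a$, with equality on the support of $p_s$. By Lemma 1(d), $\sum_s\kappa_s\ge c\,\Gamma(T)/\log(2T)$.

Discard the states whose $\kappa_s$ is less than a fraction $1/(2m)$ of this sum. At least half of the sum remains. Since $\kappa_s\le4w_s\le4T$ and $\Gamma(T)\ge1/T$, the remaining values of $\kappa_s$ and $w_s$ each occupy $O(\log 2T)$ dyadic ranges.

Hence there is a set $S$ of $M$ states on which $w_s\in[w,2w]$ and $\kappa_s\in[\kappa,2\kappa]$, with

$$
M\kappa\ge c\,\Gamma(T)/\log^3(2T). \tag{10}
$$

Moreover, $Mw\le T/m\le T/M$.

Define $u(z)=\sqrt w\,X^{-1/2}\phi(z)$ and $y(s,a)=u(s,a)-u(s,b(s))$. Then

$$
\sum_{s\in S}\Big(u(s,b(s))^{\otimes2}+\mathbb E_{a\sim p_s}y(s,a)^{\otimes2}\Big)\preceq I. \tag{11}
$$

For $s\in S$, we have $\|y(s,a)\|^2\le2\kappa$ for every $a$, and $\|y(s,a)\|^2\ge\kappa/2$ on the support of $p_s$. The function $f_\vartheta=\langle\vartheta,u(\cdot)\rangle$ has norm at most $\sqrt T\|\vartheta\|/M$ in $\mathcal H_k$.

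**Step 2: the MDPs.** Let $\mu(E)=\frac12$, and let $\mu_1$ be uniform on $S$. We will choose sets $\mathcal A_s\ni b(s)$. Put $r_1(s,a)=\mathbb 1\{a\in\mathcal A_s\}$ and $r_2(s,a)=\mathbb 1\{s\in E\}$, and let later rewards be zero.

Let $p_1(s'\mid z)$ be $1+2f_\vartheta(z)$ on $E$ and $1-2f_\vartheta(z)$ off $E$. Let later densities equal $1$. If $\|\vartheta\|\le M/(4\sqrt T)$, then $\|f_\vartheta\|\le\frac14$ and Assumption 1 holds.

An episode reveals $\vartheta$ only through one Bernoulli variable with mean $\frac12+f_\vartheta(z_1)$. An action outside $\mathcal A_s$ is worse than $b(s)$. When counting reward, we may therefore replace such an action by $b(s)$. The advantage of $a\in\mathcal A_s$ over $b(s)$ is $\langle\vartheta,y(s,a)\rangle$.

Let $\mathbb P_\vartheta$ be the law of the interaction, and let $z^t$ be the first pair of episode $t$. The chain rule for relative entropy gives

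$$
\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_{\vartheta'})\le6\,\mathbb E_\vartheta\sum_t\langle\vartheta-\vartheta',u(z^t)\rangle^2.
$$

For a prior on $\vartheta$, let $F=\mathbb E\sum_tu(z^t)^{\otimes2}$, averaged over the prior. Since $u(s,a)=u(s,b(s))+y(s,a)$, (11) implies, for every positive finite-rank operator $V$,

$$
\mathrm{tr}(VF)\le\frac{2T}M\,\mathrm{tr}\,V+4T\kappa\|V\|. \tag{12}
$$

This accounts for the information from all actions, including those outside $\mathcal A_s$.

We also use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). Independent positive semidefinite $d\times d$ matrices $V_i$ of norm at most $\rho$ satisfy

$$
\mathbb E\Big\|\sum_iV_i\Big\|\le2\Big\|\sum_i\mathbb EV_i\Big\|+\rho\log d.
$$

All vectors below lie in a space of dimension at most $AT$. Set $\Lambda=C\log(2AT)$ with $C$ large, and then $\tau=c\sqrt{M/(T\Lambda)}$ with $c$ small. We show in two cases that the average regret per episode is at least $\tau\sqrt\kappa/16$.

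**Step 3: the case $\kappa\le10^5$.** Draw $a_s\sim p_s$ independently, and write $y_s=y(s,a_s)$. By (11) and matrix Chernoff, we can fix a realization for which $V=\sum_sy_s^{\otimes2}$ has $\|V\|\le\Lambda$. Note that $M\kappa/2\le\mathrm{tr}\,V\le2M\kappa$.

Let $\mathcal A_s=\{b(s),a_s\}$. Let $(\lambda_j,e_j)$ be the nonzero eigenpairs of $V$, and take $\vartheta=\tau\sum_j\epsilon_je_j$ with independent uniform signs. Then $\|\vartheta\|\le\tau\sqrt M\le M/(4\sqrt T)$.

By Khintchine's inequality, the optimal action has mean advantage

$$
\frac1M\sum_s\mathbb E\langle\vartheta,y_s\rangle_+\ge\frac{\tau\sqrt\kappa}4.
$$

Let $\hat\epsilon_j$ be the posterior mean of $\epsilon_j$ before a given episode. The quantity $\mathbb E|\hat\epsilon_j|$ is the total variation distance between the laws of the history given the two values of $\epsilon_j$. Pinsker's inequality therefore gives

$$
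\mathbb E\hat\epsilon_j^2\le\mathbb E|\hat\epsilon_j|\le\sqrt{12\tau^2\langle e_j,Fe_j\rangle}.
$$

By Jensen's inequality and (12),

$$
\sum_j\frac{\lambda_j}{\mathrm{tr}\,V}\,\mathbb E\hat\epsilon_j^2\le\sqrt{12\tau^2(2+8\Lambda)T/M}\le\frac1{128}.
$$

The learner's mean advantage is thus at most

$$
\frac\tau M\sum_s\mathbb E\Big|\sum_j\hat\epsilon_j\langle e_j,y_s\rangle\Big|\le\tau\Big(\frac1M\sum_j\lambda_j\,\mathbb E\hat\epsilon_j^2\Big)^{1/2}\le\frac{\tau\sqrt\kappa}8.
$$

So the regret per episode is at least $\tau\sqrt\kappa/8$.

**Step 4: the case $\kappa>10^5$.** Let $K=\lfloor\kappa/6144\rfloor\ge16$. Draw $a_{s,j}\sim p_s$ independently for $s\in S$ and $j\le K$. Let $e_{s,j}$ be the unit vector in the direction of $y(s,a_{s,j})$. By (11), $\sum_{s,j}\mathbb Ee_{s,j}^{\otimes2}\preceq(2K/\kappa)I$.

By Markov's inequality and matrix Chernoff, we can fix a realization with

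$$
\sum_{(s,j)\ne(s',j')}\langle e_{s,j},e_{s',j'}\rangle^2\le\frac{6MK^2}\kappa,\qquad \Big\|\sum_{s,j}e_{s,j}^{\otimes2}\Big\|\le\Lambda. \tag{13}
$$

Let $\mathcal A_s=\{b(s),a_{s,1},\dots,a_{s,K}\}$. Take $\vartheta=\tau\sum_s\epsilon_se_{s,J_s}$, with independent uniform signs $\epsilon_s$ and uniform indices $J_s\le K$. Then $\|\vartheta\|\le\tau\sqrt{\Lambda M}\le M/(8\sqrt T)$.

Define the interference terms $d_{s,j}$ by

$$
\langle\vartheta,y(s,a_{s,j})\rangle=\tau\|y(s,a_{s,j})\|\big(\epsilon_s\mathbb 1\{j=J_s\}+d_{s,j}\big).
$$

Independence of the signs and (13) give $\sum_{s,j}\mathbb Ed_{s,j}^2\le6MK/\kappa$. Hence

$$
\frac1M\sum_s\mathbb E\max_j|d_{s,j}|\le\sqrt{6K/\kappa}\le\frac1{32}.
$$

Consider the policy that plays $a_{s,J_s}$ if $\epsilon_s=1$, and $b(s)$ otherwise. Its mean advantage is at least $\tau\sqrt{2\kappa}\,(\frac14-\frac1{32})$.

In a given episode, let $\hat J_s$ be the first index of the action that the learner would choose at $s$, or zero if there is none. The learner's mean advantage is at most

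$$
\tau\sqrt{2\kappa}\Big(\frac1M\sum_s\Pr(\hat J_s=J_s)+\frac1{32}\Big).
$$

To bound this probability, fix $s$ and draw an independent copy $(\epsilon',J')$ of $(\epsilon_s,J_s)$. Let $\vartheta'$ be $\vartheta$ with its term at $s$ replaced by $\tau\epsilon'e_{s,J'}$. Let $\vartheta^+=\vartheta+\tau\epsilon'e_{s,J'}$, which has norm at most $M/(4\sqrt T)$.

Under $\mathbb P_{\vartheta'}$, the history is independent of $J_s$. The pairs $(\vartheta,\vartheta^+)$ and $(\vartheta',\vartheta^+)$ have the same law. By the triangle inequality and Pinsker's inequality,

$$
\Pr(\hat J_s=J_s)\le\frac1K+2\,\mathbb E\,\mathrm{TV}(\mathbb P_\vartheta,\mathbb P_{\vartheta^+})\le\frac1K+2\Big(\frac{3\tau^2}K\sum_j\langle e_{s,j},Fe_{s,j}\rangle\Big)^{1/2}.
$$

Average over $s$, and apply (12) to $V=\frac1{MK}\sum_{s,j}e_{s,j}^{\otimes2}$. Since $\kappa/K\le12288$, the average is at most

$$
\frac1{16}+C\tau\sqrt{T\Lambda/M}\le\frac18.
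$$

So the regret per episode is at least $\tau\sqrt{2\kappa}/16$.

In both cases, some $\vartheta$ in the support of the prior has

$$
\mathcal R(T)\ge T\tau\sqrt\kappa/16\ge c\sqrt{TM\kappa/\Lambda}.
$$

The theorem follows from (10). ∎

## 9 Proof of Corollary 4

For real $t>0$, let $\bar\gamma(t)=\sup_\xi\log\det(I+t\,\mathbb E_\xi\phi^{\otimes2})$ over finitely supported distributions $\xi$. Define $\bar\gamma_{\mathcal A}$ in the same way for distributions on a single state. Both functions are at most $t$. Multiplying $t$ by $c\ge1$ increases each by a factor of at most $c$.

We first compare $\bar\gamma$ with $\gamma$. Choose $n=\lceil t\rceil$ points from the support of $\xi$ greedily by largest posterior variance, and let $\Sigma$ be the sum of their operators $\phi^{\otimes2}$. The elliptical potential inequality gives $n\|\phi(z)\|^2_{(I+\Sigma)^{-1}}\le2\log\det(I+\Sigma)$ on that support. By concavity,

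$$
\log\det(I+t\,\mathbb E_\xi\phi^{\otimes2})\le\log\det(I+\Sigma)+t\,\mathbb E_\xi\|\phi\|^2_{(I+\Sigma)^{-1}}\le6\gamma(n).
$$

So $\bar\gamma(t)\le6\gamma(\lceil t\rceil)$, and likewise for $\bar\gamma_{\mathcal A}$.

Now consider the term of order $m$ in Definition 1. Drop the base actions from the first argument of $\mathcal I$, and use $x(s,a)^{\otimes2}\preceq2\phi(s,a)^{\otimes2}+2\phi(s,b(s))^{\otimes2}$. The term is then at most $4\bar\gamma(T/m)$.

By subadditivity over states, it is also at most

$$
4\sum_s\bar\gamma_{\mathcal A}(T\xi(s)/m)\le4\sum_s(1+m\xi(s))\,\bar\gamma_{\mathcal A}(T/m^2).
$$

Therefore

$$
\Gamma(T)\le8\max_{m\le T}\ \min\big\{\bar\gamma(T/m),\ m\,\bar\gamma_{\mathcal A}(T/m^2)\big\}. \tag{14}
$$

Part 1 is immediate from (14).

The upper bound in part 2 follows from $\bar\gamma(t)\le t$ and $\bar\gamma_{\mathcal A}(t)\le A\log(1+t)$. For tightness, take countably many states and $k(z,z')=\frac12(1+\mathbb 1\{z=z'\})$. Let $\xi$ be uniform on $m=\lceil\sqrt{T/A}\rceil$ states and all actions. Projecting out the constant coordinate and the coordinates of the base actions gives

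$$
\Gamma(T)\ge m(A-1)\log\Big(1+\frac T{2m^2A}\Big)\ge c\sqrt{AT}.
$$

For part 3, the minimum in (14) is $\tilde O(\min\{(T/m)^\theta,\ m^{1-2\theta_A}T^{\theta_A}\})$. If $\theta_A\ge\frac12$, the second term is at most $T^{\theta_A}$. Otherwise the first term is nonincreasing in $m$, the second is increasing, and they meet at $m=T^{(\theta-\theta_A)/(1+\theta-2\theta_A)}$. Substituting this value gives the stated exponent. ∎
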